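\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\tS}{\mathbb S}
\newcommand{\tC}{\mathbb C}
\newcommand{\tG}{\mathbb G}
\newcommand{\M}{\mathbb M}
\newcommand{\J}{\mathbf J}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cost}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Density of drag functionals on compact classes of obstacles in time-dependent incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

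\begin{document}
\maketitle

\begin{abstract}
We ask which shape functionals occur as the time-integrated drag of an obstacle in a closed container. The fluid is Newtonian or of power-law type with exponent $r\ge2$, in dimension two or three; in dimension three it starts from rest. The obstacles form a compact class of Lipschitz sets with connected complement. We prove that every continuous functional on this class is a uniform limit of drag functionals, obtained by applying smooth, possibly very large, forces in a fixed ball disjoint from all the obstacles. In the plane it follows that drag-optimal shapes are dense in the class. We also show, in the plane, that a continuous family of obstacle-dependent forces in the ball can be imitated by a single force if and only if its resultant force and torque do not depend on the obstacle.
\end{abstract}

\noindent\textit{Keywords:} shape optimization, drag, non-Newtonian fluid, Navier--Stokes equations, ensemble controllability

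\section{Introduction}

The drag is the standard cost function of shape optimization in fluid mechanics. Its optimality conditions go back to Pironneau \cite{Pir}. Its differentiability with respect to the shape was proved in \cite{BFLS} for steady Navier--Stokes flows, and by Soko\l owski and Stebel \cite{SS} for planar time-dependent flows of power-law type with $2\le r<4$. These works fix the data and study the resulting function of the shape. Here we ask which functions of the shape arise when the data vary, and in particular which obstacles can be optimal.

We use the model of \cite{SS}, in dimension $n\in\{2,3\}$. An obstacle $S$ lies in a container $B$, and the fluid fills $\Omega_S:=B\setminus S$. Its velocity $v$ and pressure $p$ obey
\begin{equation}\label{P}\tag{$P(S)$}
\begin{aligned}
\partial_tv+\dv(v\otimes v)-\dv\tS(\D v)+\nabla p+\tC v&=f&&\text{in }(0,T)\times\Omega_S,\\
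\dv v&=0&&\text{in }(0,T)\times\Omega_S,\\
v&=0&&\text{on }(0,T)\times\partial\Omega_S,\\
v(0)&=v_0&&\text{in }\Omega_S.
\end{aligned}
\end{equation}
The viscous stress is $\tS(\D v)=\nu(|\D v|^2)\D v$, with $\D v$ the symmetric gradient, and the Coriolis matrix $\tC$ is constant and skew. With $\mathbf n$ the outer normal of $\Omega_S$, put
\begin{equation}\label{Jsurf}
\J(S;f):=\int_0^T\!\!\int_{\partial S}(\tS(\D v)-p\,\mathbb I)\,\mathbf n .
\end{equation}
The drag in the direction of a unit vector $d$ is $J=\J\cdot d$. The other components of $\J$ give the lift.

If the force may act at the obstacle, the second question is trivial: for $f=\nabla\varphi$ and $v_0=0$ the drag is the buoyancy $\int_S d\cdot\nabla\varphi$. We therefore vary the force only in a small ball $\omega$ which no competing obstacle meets. One might then expect the drag to have a rigid structure. For instance, in unbounded steady Stokes flow in $\R^3$, Fax\'en's law \cite{HB} says that the force on a ball with given centre and radius $a$ has the form $\alpha a+\beta a^3$, whatever the distant forcing.

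We show that for \eqref{P} there is no such structure. On a compact class of obstacles, the functionals \eqref{Jsurf} are dense among all continuous functionals (Theorem~\ref{th:main}). The reason is that a single force, which does not depend on the obstacle, can make the fluid produce an impulse in $\omega$ which depends on the obstacle in a prescribed way. In the plane we determine exactly which continuous families of obstacle-dependent forces can be imitated (Theorem~\ref{th:imit}).

The closest results known to us are those of Lissy, Privat and Simpor\'e \cite{LPS} and of Ervedoza, Lissy and Privat \cite{ELP}. For heat equations they construct localized controls which make the shape gradient of a quadratic functional small or zero. Proposition~1.4 of the arXiv version of \cite{ELP} even allows this gradient to be prescribed approximately. These are first-order statements at one reference domain, whereas we prescribe the values of the functional on a whole, possibly infinite-dimensional, class. Controllability of the Navier--Stokes equations by localized forces is studied in \cite{Cor,NR} and, with no-slip walls, in the recent preprint \cite{NoSlip}. There the domain is fixed and known. Our problem is one of ensemble control \cite{LK,ABS}, with the obstacle as the parameter. We know of no earlier density result for drag functionals, even for Newtonian fluids.

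\subsection{Outline of the method}

Let $P_S$ be the Leray projection in $\Omega_S$. A force $g/\tau$ acting for a short time $\tau$ changes the velocity by about $P_Sg$. Away from the support of $g$ this is a potential flow which depends on $S$. If we now stir the fluid near another point, the nonlinear terms convert the strain rate found there into a new force dipole. Repeating the operation at points $x_0,\dots,x_m$ of $\omega$, we obtain dipoles whose strengths involve the products
\[
\Gamma_S(x_m,x_{m-1})\cdots\Gamma_S(x_1,x_0),
\]
where $\Gamma_S$ is the kernel of $\D P_S\dv$. This kernel determines the obstacle, so the Stone--Weierstrass theorem can be applied.

Several ingredients are borrowed. Enlarging a set of impulses through the nonlinearity is the saturation method of Agrachev and Sarychev \cite{AS}, here in a form close to \cite{GHM}. The use of a large auxiliary flow comes from Coron \cite{Cor}. Generating polynomials in an unknown parameter is the idea of Li and Khaneja \cite{LK}. The obstacle is identified by Isakov's method of singular solutions \cite{Isa}.

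Section~\ref{s:prelim} contains the assumptions and Section~\ref{s:main} the results. Sections~\ref{s:man}--\ref{s:imp} construct the obstacle-dependent impulses. Section~\ref{s:stab} treats the stability of planar flows, and Section~\ref{s:proofs} completes the proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Structural assumptions}

As in \cite{SS}, we assume that $\tS(A)=\nu(|A|^2)A$ is of class $C^2$ and that, for some $r\ge2$, some $C_1,C_2,C_3>0$ and all symmetric matrices $A\ne0$ and $A'$,
\begin{equation}\label{S}
\begin{gathered}
C_1(1+|A|^{r-2})|A'|^2\le\tS'(A)A':A'\le C_2(1+|A|^{r-2})|A'|^2,\\
|\tS''(A)|\le C_3(1+|A|^{r-3}).
\end{gathered}
\end{equation}
No upper bound on $r$ is needed, and constant viscosity is included. Integration along segments gives the usual inequalities, with some $c_1>0$:
\begin{equation}\label{mono}
\begin{gathered}
(\tS(A)-\tS(A')):(A-A')\ge c_1\big((1+|A'|)^{r-2}|A-A'|^2+|A-A'|^r\big),\\
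|\tS(A)-\tS(A')|\le C(1+|A|+|A'|)^{r-2}|A-A'|.
\end{gathered}
\end{equation}

\subsection{Admissible obstacles}

Let $B\subset\R^n$ be a bounded Lipschitz domain, $K\subset B$ a compact set, and $\omega$ an open ball with $\overline\omega\subset B\setminus K$. An \emph{obstacle} is a set $S\subset K$ which is the closure of a nonempty open set with Lipschitz boundary and for which $\Omega_S$ is connected. With $d_H$ the Hausdorff distance, we use the metric
\[
\varrho(S,S'):=d_H(S,S')+|S\triangle S'|.
\]

\begin{assumption}\label{A1}
The stress satisfies \eqref{S}, $T>0$, and $\cO$ is a set of obstacles which is compact for $\varrho$.
\end{assumption}

This is assumed throughout. One example is the class of convex bodies of given volume in $K$. Another is the class of all deformations $(\mathrm{id}+\mathbf T)(S_0)$ of an obstacle $S_0\subset\operatorname{int}K$, with $\mathbf T$ in a small closed ball of $C^{1,1}$.

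Functions are extended by zero to $\R^n$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ or distributional pairing. Let $\cD_S$ be the space of smooth solenoidal fields with compact support in $\Omega_S$. Let $H_S$ and $V_S$ be its closures in $L^2$ and $W^{1,r}$, with $V_S$ normed by $\|\D\cdot\|_r$. For a bounded Lipschitz domain, such closures consist of all fields in $L^2(\R^n)$, respectively $W^{1,r}(\R^n)$, which are solenoidal in $\R^n$ and vanish a.e.\ outside the domain \cite[Ch.~III]{Gal}. Let $P_S$ be the orthogonal projection of $L^2(\R^n)$ onto $H_S$.

If $S_k\to S$, then
\begin{equation}\label{mosco}
\begin{gathered}
\text{each $\phi\in\cD_S$ belongs to $\cD_{S_k}$ for large $k$,}\\
\text{weak limits of fields vanishing on $S_k$ vanish a.e.\ on $S$.}
\end{gathered}
\end{equation}
Hence $S\mapsto P_S$ is strongly continuous.

Let $\cH$ be the Banach space of continuous maps $u:\cO\to L^2(\R^n)$ with $u_S\in H_S$, normed by $\|u\|:=\max_S\|u_S\|_2$. For continuous $g:\cO\to L^2$ we write $Pg\in\cH$ for the map $S\mapsto P_Sg_S$. Let $\cD\subset\cH$ consist of the finite sums $\sum_i\gamma_i(S)\phi_i$, where $\gamma_i\in C(\cO)$ and $\phi_i\in\cD_S$ whenever $\gamma_i(S)\ne0$. All spatial derivatives of such a sum are bounded uniformly in $S$. By \eqref{mosco} and a partition of unity on $\cO$, the space $\cD$ is dense in $\cH$.

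\subsection{Weak formulation}

To restart solutions at any time in dimension three, we keep track of an energy defect, as in \cite{BFH}. A \emph{solution on $[a,b]$} with force $f\in L^2((a,b)\times B)$ is a pair $v\in C_{\rm w}([a,b];H_S)\cap L^r(a,b;V_S)$, $e:[a,b]\to[0,\infty)$ such that, for all $t\in[a,b]$ and $\phi\in\cD_S$,
\begin{gather}
\big[\langle v,\phi\rangle\big]_a^t+\int_a^t\!\!\int\big((\tS(\D v)-v\otimes v):\D\phi+\tC v\cdot\phi\big)=\int_a^t\langle f,\phi\rangle,\label{weak}\\
\Big[\tfrac12\|v\|_2^2+e\Big]_a^t+\int_a^t\!\!\int\tS(\D v):\D v=\int_a^t\langle f,v\rangle.\label{energy}
\end{gather}
Restrictions to subintervals are again solutions. A \emph{weak solution} of \eqref{P} is a solution on $[0,T]$ with $v(0)=v_0$ and $e(0)=0$. This is just a weak solution in the usual sense which satisfies the energy inequality; for existence see \cite{Lio,Wolf}.

For $n=2$ the weak solution is unique, $e=0$, and $v$ belongs to
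\[
\mathcal X_S:=\{U\in L^r(0,T;V_S):\partial_tU\in L^{r'}(0,T;V_S^*)\},
\]
see \cite{Lio}. Moreover, in the plane $\langle\tC v,\phi\rangle=0$ for all compactly supported solenoidal $\phi$, because $\tC\phi$ is a gradient.

Fix $\vartheta\in C_c^\infty(B\setminus\overline\omega)$ equal to $1$ near $K$. For $d\in\R^n$ let
\[
\xi_d:=\tfrac1{n-1}\dv\big(\vartheta\,(d\otimes x-x\otimes d)\big).
\]
This field is solenoidal, equals $d$ near $K$ and vanishes on $\omega$. Following \cite{SS}, we understand \eqref{Jsurf} in the volume form
\begin{equation}\label{J}
\J(S;f)\cdot d=\langle v(T)-v_0,\xi_d\rangle+\int_0^T\!\!\int_{\Omega_S}\big((\tC v-f)\cdot\xi_d+(\tS(\D v)-v\otimes v):\nabla\xi_d\big).
\end{equation}
By \eqref{weak}, this does not depend on $\vartheta$.

\section{Main results}\label{s:main}

A \emph{control} is a field $f\in C_c^\infty((0,T)\times\omega;\R^n)$. It is the same for all obstacles, and it is added to a given background force $f_0$.

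\begin{assumption}\label{A2}
If $n=2$, then $f_0\in L^2((0,T)\times B)$ and $v_0\in H_S$ for all $S\in\cO$. If $n=3$, then $f_0=0$ and $v_0=0$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions \ref{A1} and \ref{A2} hold. For every $F\in C(\cO;\R^n)$ and $\eps\in(0,T)$ there is a control $f$, vanishing for $t\le T-\eps$, such that
\[
|\J(S;f_0+f)-F(S)|\le\eps
\]
for every $S\in\cO$ and every weak solution of \eqref{P} with force $f_0+f$.
\end{theorem}

A positive factor in the cost function does not affect a shape optimization problem. If such a factor is allowed, the control can act at the beginning of the time interval instead, after which the fluid is left alone.

\begin{theorem}\label{th:early}
Let Assumption \ref{A1} hold, with $n=2$, $v_0=0$ and $f_0=0$. Let $F\in C(\cO;\R^2)$ and $\eps\in(0,T)$. For every sufficiently small $\eta>0$ there is a control $f$, vanishing for $t\ge\eps$, such that
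\[
|\eta^{-1}\J(S;f)-F(S)|\le\eps\qquad\text{for all }S\in\cO.
\]
\end{theorem}

Thus optimal shapes, and any finite number of locally optimal ones, can be placed almost at will.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold with $n=2$, and let $d$ be a unit vector. Given $S_1,\dots,S_m\in\cO$ and $\delta>0$, there is a control $f$ for which the drag $J=\J(\cdot\,;f_0+f)\cdot d$ has the following properties:
\begin{enumerate}
\item[(i)] $J$ attains its minimum on $\cO$, and every minimizer $S$ satisfies $\varrho(S,S_1)<\delta$;
\item[(ii)] for each $i$, $J$ has a local minimizer $S$ on $\cO$ with $\varrho(S,S_i)<\delta$.
\end{enumerate}
If $v_0=0$ and $f_0=0$, the control may be supported in an arbitrarily short initial time interval.
\end{corollary}

The last result concerns the whole flow.

\begin{theorem}\label{th:imit}
Let Assumptions \ref{A1} and \ref{A2} hold with $n=2$. Let $(t,S)\mapsto h_S(t)$ be continuous from $[0,T]\times\cO$ to $L^2(\omega)$, and let $v_S$ solve \eqref{P} with force $f_0+h_S$. The following are equivalent.
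\begin{enumerate}
\item[(a)] For every $t$, the resultant $\int_\omega h_S(t)$ and the torque $\int_\omega x^\perp\cdot h_S(t)$ do not depend on $S$.
\item[(b)] There are controls $f^k$ such that the solutions $v^k_S$ with forces $f_0+f^k$ satisfy
\begin{gather*}
\sup_S\|v^k_S(t)-v_S(t)\|_2\to0\quad\text{for $t=T$ and for a.e.\ }t\in(0,T),\\
\sup_S\int_0^T\!\!\int_{\Omega_S\setminus\omega}\big(|v_S^k-v_S|^2+|\D(v^k_S-v_S)|^r\big)\to0.
\end{gather*}
\end{enumerate}
\end{theorem}

By \eqref{J}, statement (b) implies that $\J(S;f_0+f^k)\to\J(S;f_0+h_S)$ uniformly on $\cO$.

\section{Impulsive manoeuvres}\label{s:man}

For a solution $(v,e)$ on $[0,\tau]$ in $\Omega_S$ and for $u\in\cH$, set
\[
\cR(t;u):=\tfrac12\|v(t)-u_S\|_2^2+e(t),\qquad N(t):=\int_0^t\!\!\int_{\Omega_S\setminus\omega}\big(|v|^2+|\D v|^r\big).
\]
Let $c_0:=2^{1-r}c_1$. A \emph{manoeuvre from $u\in\cH$ to $u'\in\cH$ with tolerance $\delta$} consists of a duration $\tau\in[0,\delta]$ and a force $f\in C_c^\infty((0,\tau)\times\omega)$ such that
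\begin{equation}\label{man}
1+\cR(\tau;u')+c_0N(\tau)\le\exp\Big(\delta+\int_0^\tau\|f_0\|_2\Big)\big(1+\cR(0;u)\big)
\end{equation}
for every $S\in\cO$, every $f_0\in L^2((0,\tau)\times B)$ and every solution on $[0,\tau]$ with force $f_0+f$. Let $\cost(u,u')$ be the infimum of the possible tolerances. Concatenating manoeuvres, and taking $\tau=0$, we get
\begin{equation}\label{tri}
\cost(u,u'')\le\cost(u,u')+\cost(u',u''),\qquad\cost(u,u')\le\|u-u'\|.
\end{equation}
The second inequality holds because $s\mapsto\log(1+e+s^2/2)$ is $1$-Lipschitz. By \eqref{tri}, the set of \emph{available impulses}
\[
\cE:=\{z\in\cH:\ \cost(u,u+\lambda z)=0\text{ for all }u\in\cH,\ \lambda\in\R\}
\]
is a closed linear subspace of $\cH$, and it suffices to check the condition for $u\in\cD$.

\subsection{Relative energy estimate}

Write $\cN U:=\partial_tU+\dv(U\otimes U-\tS(\D U))+\tC U$.

\begin{lemma}\label{l:rel}
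Let $U:[0,\tau]\to\cD$ be affine and let $g\in L^2(\omega)$. Suppose that $\cN U_S-g=R_S+\dv\tG_S$, where $R_S\in L^\infty(0,\tau;L^2)$ and $\tG_S$ is bounded and symmetric. Then $\cost(U(0),U(\tau))\le\sup_S\int_0^\tau\beta_S$, where
\begin{multline*}
\beta_S:=\|P_SR_S\|_2+2\|\nabla U_S\|_\infty\\
+C\Big(1+\int\frac{|\tG_S|^2}{(1+|\D U_S|)^{r-2}}+\int_{\Omega_S\setminus\omega}\big(|U_S|^2+|\D U_S|^r\big)\Big)
\end{multline*}
and $C\ge1$ depends only on $c_1$ and $r$.
\end{lemma}

\begin{proof}
Let $(v,e)$ be a solution with force $f_0+f$. Put $w=v-U$ and $\cR=\cR(t;U(t))$. Subtract from \eqref{energy} the identity \eqref{weak} tested with $U$, and add $[\frac12\|U\|_2^2]_0^t=\int_0^t\langle\partial_tU,U\rangle$. This shows that $\cR$ is absolutely continuous and
\[
\cR'+\int(\tS(\D v)-\tS(\D U)):\D w=\langle f_0+f-\cN U,w\rangle-\int w\otimes w:\nabla U.
\]
The first term on the right equals $\langle f_0+f-g-P_SR,w\rangle+\int\tG:\D w$. We absorb the last integral by Young's inequality and the weighted term in \eqref{mono}. We also use
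\[
c_1|\D w|^r\ge c_0|\D v|^r-c_1|\D U|^r,\qquad|v|^2\le2|w|^2+2|U|^2,\qquad\|w\|_2\le1+\cR.
\]
The result is
\[
(\cR+c_0N)'\le\big(\beta_S+\|f_0\|_2+\|f-g\|_2\big)(1+\cR).
\]
Choose $f\in C_c^\infty((0,\tau)\times\omega)$ arbitrarily close to $g$ in $L^1(0,\tau;L^2)$ and apply Gronwall's inequality. The duration is admissible since $\beta_S\ge1$.
\end{proof}

\begin{lemma}\label{l:kick}
If $g\in L^2(\omega)$ does not depend on $S$, then $Pg\in\cE$.
\end{lemma}

\begin{proof}
For $u,z\in\cD$ take $U=u+tz/\tau$, the force $g/\tau$, and $\tG=0$. Then $R=(z-g)/\tau+O(1)$. Letting $\tau\to0$ in Lemma~\ref{l:rel} gives $\cost(u,u+z)\le\|z-Pg\|$. Let $z\to Pg$, and apply the same argument to $\lambda g$.
\end{proof}

\subsection{Stirring}

Let $\M$ be the space of symmetric traceless matrices. We define a space $\cL$ of linear maps on $\M$ and, for $L\in\cL$ and a scalar function $a\in C_c^\infty(\omega)$, a differential operator $Y_{L,a}$.
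\begin{itemize}
\item If $r>3$, then $\cL$ consists of the multiples of the identity, and $Y_{L,a}z:=\dv(a\,L\D z)$.
\item If $r\le3$, then $\cL$ consists of the maps $LE=WE-EW$ with $W$ skew, and $Y_{L,a}z:=-\dv(W\nabla a\otimes z+z\otimes W\nabla a)$.
\end{itemize}
In both cases the maps in $\cL$ have no common kernel, and their ranges span $\M$. Let $z$ be solenoidal and irrotational near the support of $a$, and let $w\in L^2$. Integration by parts gives
\begin{equation}\label{vertex}
\langle Y_{L,a}z,w\rangle=-\big\langle(L\D z):\D w+b_w\cdot z,\ a\big\rangle.
\end{equation}
Here $b_w=0$ if $r>3$, and $(b_w)_k=2\sum_{i,j}W_{ij}\partial_j(\D w)_{ik}$ if $r\le3$. In particular, $b_w=0$ wherever $w$ is irrotational.

\begin{lemma}\label{l:stir}
Let $\omega'\subset\omega$ be a ball, and let $z\in\cE$ be such that every $z_S$ is irrotational in $\omega'$. Then $PY_{L,a}z\in\cE$ for all $L\in\cL$ and $a\in C_c^\infty(\omega')$.
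\end{lemma}

\begin{proof}
\emph{Step 1: the limit operator.} Put $\kappa:=\max(1,r-2)$. Along some sequence $\Lambda\to\infty$,
\[
\Lambda^{-\kappa}\tS'(\Lambda A)\to\tS'_\infty(A)\quad\text{locally uniformly in }A.
\]
For $r<3$ the limit is zero. For $r\ge3$ the convergence follows from \eqref{S} and the Arzel\`a--Ascoli theorem. In that case $\tS_\infty'$ is locally Lipschitz, even and isotropic, and $\tS'_\infty(A)$ is symmetric with eigenvalues between $C_1|A|^{r-2}$ and $C_2|A|^{r-2}$.

Let $\alpha:=\lim\Lambda^{1-\kappa}$, so that $\alpha=1$ for $r\le3$ and $\alpha=0$ for $r>3$. For a solenoidal $\zeta\in C_c^\infty(\omega')$ set
\[
X_\zeta z:=\dv\big(\tS'_\infty(\D\zeta)\D z-\alpha(\zeta\otimes z+z\otimes\zeta)\big).
\]
Fix a ball $\omega''\Subset\omega'$ containing the support of $\zeta$. Then $\|X_\zeta z\|_2\le C\|z\|_{C^2(\overline{\omega''})}$. We first prove that $PX_\zeta z\in\cE$.

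\emph{Step 2: approximation of $z$.} There are $\tilde z\in\cD$ arbitrarily close to $z$ both in $\cH$ and, uniformly in $S$, in $C^2(\overline{\omega''})$. Indeed, $z_S$ is harmonic in $\omega'$, so $S\mapsto z_S$ is continuous into $C^2(\overline{\omega''})$. For fixed $S$, cut off a stream function or vector potential of $z_S$ to obtain a solenoidal $z^1\in C_c^\infty(\omega')$ equal to $z_S$ on $\omega''$. The field $z_S-z^1$ vanishes outside the Lipschitz domain $\Omega_S\setminus\overline{\omega''}$, so it is an $L^2$-limit of solenoidal test fields in that domain. Thus $z_S$ is a limit of elements of $\cD_S$ which agree with it on $\omega''$. A partition of unity on $\cO$ gives $\tilde z$.

\emph{Step 3: the manoeuvre.} Let $u,z'\in\cD$ and $M\ge1$. We apply Lemma~\ref{l:rel} with
\[
\tau=\frac1{M\Lambda^\kappa},\qquad Z=u+M\tilde z+\frac t\tau z',\qquad U=\Lambda\zeta+Z,\qquad g=\cN(\Lambda\zeta).
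\]
The force $g$ is supported in $\omega$ and does not depend on $S$. Take
\[
\tG=\Lambda^\kappa\tS_\infty'(\D\zeta)\D Z-\tS(\D U)+\tS(\Lambda\D\zeta).
\]
Then
\[
R=\frac{z'}\tau-\Lambda^\kappa X_\zeta Z+(\Lambda-\alpha\Lambda^\kappa)\dv(\zeta\otimes Z+Z\otimes\zeta)+\dv(Z\otimes Z)+\tC Z.
\]
Let $\Lambda\to\infty$ along the sequence of Step~1, with $u,z',M,\tilde z$ fixed. The following estimates are uniform in $S$ and $t$:
\[
\tau\|P_SR\|_2\le\|z'-PX_\zeta\tilde z\|+C'/M+o(1),\qquad\tau\|\nabla U\|_\infty\le C'/M+o(1),
\]
where $C'$ depends only on $\zeta,u,z'$.

Since $\D Z$ is bounded, \eqref{mono} gives $|\tG|\le C(1+\Lambda|\D\zeta|)^{r-2}\le C(1+|\D U|)^{r-2}$ with constants independent of $\Lambda$. Moreover,
\[
\Lambda^{-\kappa}\tG=\int_0^1\big(\tS_\infty'(\D\zeta)-\Lambda^{-\kappa}\tS'(\Lambda\D\zeta+s\D Z)\big)\D Z\,ds\to0
\]
uniformly. So the term with $\tG$ contributes at most $C\tau\|\tG\|_\infty=o(1)$ to $\int_0^\tau\beta_S$. Outside $\omega$ we have $U=Z$, so the remaining terms contribute $O(\tau)$.

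By hypothesis and Lemma~\ref{l:kick}, $Mz+\Lambda\zeta\in\cE$. We add this impulse before the manoeuvre and subtract it afterwards. By \eqref{tri},
\[
\cost(u,u+z')\le2M\|z-\tilde z\|+\|z'-PX_\zeta\tilde z\|+3C'/M.
\]
Let $\tilde z\to z$, then $M\to\infty$, then $z'\to PX_\zeta z$. The same argument applies to $\lambda z$, so $PX_\zeta z\in\cE$.

\emph{Step 4: linear combinations.} If $r\le3$, then $Y_{L,a}=\frac12(X_\zeta-X_{-\zeta})$ with $\zeta=W\nabla a$, and we are done.

If $r>3$, fix a nonzero solenoidal $\zeta\in C_c^\infty(\R^n)$, and put $\zeta_{\rho,Q,y}(x):=\rho Q\zeta(Q^\top(x-y)/\rho)$ for $Q\in O(n)$. For small $\rho$, the closed space $\cE$ contains
\[
\rho^{-n}\iint a(y)\,PX_{\zeta_{\rho,Q,y}}z\,dQ\,dy=P\dv(\mathbb A_\rho\D z),
\]
where $dQ$ is the Haar measure and
\[
\mathbb A_\rho(x)=\iint a(x-\rho Qx')\,\tS_\infty'\big(Q\,\D\zeta(x')\,Q^\top\big)\,dQ\,dx'.
\]
As $\rho\to0$, we have $\mathbb A_\rho\to a\mathbb A$ in $C^1$ with a constant, positive definite, isotropic tensor $\mathbb A$. On $\M$ such a tensor is a positive multiple of the identity.
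\end{proof}

\section{Force dipoles and identification of the obstacle}\label{s:dip}

Let $P_0$ be the Leray projection in $\R^n$ and $\Phi$ the fundamental solution of $-\Delta$. Then $\Pi_S:=P_0-P_S$ is an orthogonal projection. The fields in its range are solenoidal, and in $\Omega_S$ they are irrotational and hence harmonic.

We write $\chi_y$ for a radial mollifier centred at $y$. If its support lies in $\Omega_S$ and $E\in\M$, the mean value property gives
\begin{equation}\label{repro}
\langle\dv(\chi_yE),h\rangle=-E:\D h(y)\qquad\text{for all $h$ in the range of }\Pi_S.
\end{equation}
Therefore $\Pi_S\dv(\chi_yE)$ does not depend on the radius of $\chi_y$. The \emph{dipole field}
\[
\sigma^y_SE:=\nabla(E:\nabla^2\Phi)(\cdot-y)-\Pi_S\dv(\chi_yE)
\]
coincides with $P_S\dv(\chi_yE)$ outside the support of $\chi_y$. Its symmetric gradient at $x\in\Omega_S\setminus\{y\}$ is $\Gamma_S(x,y)E$, where
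\[
\Gamma_S(x,y)=\Gamma_0(x-y)+k_S(x,y),\qquad\Gamma_0(x)E:=\nabla^2(E:\nabla^2\Phi)(x),
\]
and, by \eqref{repro},
\begin{equation}\label{k}
E':k_S(x,y)E=\langle\Pi_S\dv(\chi_xE'),\Pi_S\dv(\chi_yE)\rangle.
\end{equation}
These kernels take values in $\operatorname{End}\M$, and $k_S$ is harmonic in each variable in $\Omega_S$. For $x,y\in\omega$ we can use mollifiers of a fixed radius. Hence $k_S(x,y)$ and the regular part of $\sigma_S^yE(x)$ are bounded on $\cO\times\omega\times\omega$ and continuous in $S$.

The map $\Gamma_0$ is even, homogeneous of degree $-n-2$, and equivariant under rotations. For a unit vector $\theta$, the operator $\Gamma_0(\theta)$ is symmetric and invertible. More precisely:
\begin{itemize}
\item If $n=2$, it is nonzero and has trace $\Delta^2\Phi(\theta)=0$. So it is a nonzero multiple of a reflection of the plane $\M$.
\item If $n=3$, the eigenvalues of $4\pi\Gamma_0(\theta)$ are $36$ on $E_\theta:=\theta\otimes\theta-\mathbb I/3$, then $-24$ on the matrices $\theta\otimes b+b\otimes\theta$ with $b\perp\theta$, and $6$ on the matrices annihilating $\theta$. Indeed, the derivatives $\partial_3^4$, $\partial_1^2\partial_3^2$, $\partial_1^4$, $\partial_1^2\partial_2^2$ of $1/|x|$ at $e_3$ are $24$, $-12$, $9$, $3$.
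\end{itemize}

\begin{lemma}\label{l:sep}
If two obstacles satisfy $k_S=k_{S'}$ on $\omega\times\omega$, then $S=S'$.
\end{lemma}

\begin{proof}
Let $G$ be the component of $\Omega_S\cap\Omega_{S'}$ containing $\omega$. By analytic continuation, $k_S=k_{S'}$ on $G\times G$. If $S\ne S'$, we may assume that $G\ne\Omega_{S'}$. Since $\Omega_{S'}$ is connected, there is a point $x_0\in\partial G\cap\Omega_{S'}$. It necessarily lies on $\partial S$.

Since $S$ is Lipschitz, for small $\rho$ it contains a ball $B_\rho(q)$ with $|q-x_0|\le C\rho$. Choose $x\in G$ with $|x-x_0|\le\rho$. Put $b=(x-q)/|x-q|$ and $h=P_0(\chi_qb)$, where $\chi_q$ has radius $\rho$. As $P_S(\chi_qb)=0$, the field $h$ lies in the range of $\Pi_S$. Furthermore,
\[
\|h\|_2\le C\rho^{-n/2},\qquad|\D h(x)|=|\nabla^2(b\cdot\nabla\Phi)(x-q)|\ge c\rho^{-n-1}.
\]
By \eqref{repro} and \eqref{k}, $|k_S(x,x)|\ge c\rho^{-n-2}\to\infty$. But $k_{S'}(x,x)$ stays bounded as $x\to x_0\in\Omega_{S'}$, a contradiction.
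\end{proof}

\section{Obstacle-dependent impulses}\label{s:imp}

We call $g\in L^2(\omega)$ \emph{balanced} if it is orthogonal to all rigid motions, that is, if its resultant and torque vanish. The aim of this section is the following result.

\begin{proposition}\label{p:key}
If $g:\cO\to L^2(\omega)$ is continuous and every $g_S$ is balanced, then $Pg\in\cE$.
\end{proposition}

For $y\in\omega$, let $\cC(y)$ be the set of $E\in C(\cO;\M)$ with the following property. For all $\rho,\eps>0$ there is $z\in\cE$ such that, for every $S$, the field $z_S$ is irrotational in $\omega\setminus\overline{B_\rho(y)}$ and satisfies $|z_S-\sigma_S^yE(S)|\le\eps$ there. This is a closed linear subspace of $C(\cO;\M)$. It contains the constants, by Lemma~\ref{l:kick} applied to $\dv(\chi_yE)$.

\subsection{Transfer of dipoles}

\begin{lemma}\label{l:relay}
Let $E\in\cC(y)$ and $L\in\cL$.
\begin{enumerate}
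\item[(i)] If $a$ is supported in a ball $\omega'\Subset\omega\setminus\{y\}$, then $PY_{L,a}\sigma^yE\in\cE$.
\item[(ii)] If $x\in\omega\setminus\{y\}$, then the map $E'(S):=L\,\Gamma_S(x,y)E(S)$ belongs to $\cC(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The fields $z$ in the definition of $\cC(y)$ are harmonic in $\omega'$ when $\rho$ is small. So they approximate $\sigma^yE$ in $C^2$ on the support of $a$. Apply Lemma~\ref{l:stir} and the closedness of $\cE$.

(ii) Fix $\rho>0$. Let $a=\chi_x$ have a small radius $\delta<\rho/4$, and put $g=Y_{L,a}\sigma^yE$. By (i), $Pg\in\cE$, and $P_Sg$ is irrotational in $\Omega_S\setminus\overline{B_\delta(x)}$.

Let $x'\in\omega\setminus\overline{B_\rho(x)}$ and let $b$ be a unit vector. Put $h=P_S(\chi_{x'}b)$, where $\chi_{x'}$ has a fixed radius smaller than $\rho/2$ and than the distance from $\omega$ to $K\cup\partial B$. In $B_{\rho/2}(x)$ the field $h$ is irrotational and harmonic, and its $L^2$ norm is bounded independently of $S,x',b$. By the mean value property and \eqref{vertex},
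\[
b\cdot P_Sg_S(x')=\langle g_S,h\rangle=-\int a\,\big(L\Gamma_S(\cdot,y)E(S)\big):\D h\ \to\ -E'(S):\D h(x)
\]
as $\delta\to0$, uniformly in $S,x',b$. The limit equals
\[
\langle\dv(\chi_xE'(S)),h\rangle=\langle P_S\dv(\chi_xE'(S)),\chi_{x'}b\rangle=b\cdot\big(\sigma^x_SE'(S)\big)(x').\qedhere
\]
\end{proof}

\begin{lemma}\label{l:all}
For every $x\in\omega$ we have $\cC(x)=C(\cO;\M)$.
\end{lemma}

\begin{proof}
\emph{Step 1: small loops.} The elements of $\operatorname{End}\M$ which preserve $\cC(x)$ form an algebra $\mathfrak A$ with identity. Let $\theta_1,\dots,\theta_m$ be nonzero vectors with sum zero. Apply Lemma~\ref{l:relay}(ii) along the closed polygon starting at $x$ with edges $\delta\theta_j$. Multiply by $\delta^{m(n+2)}$ and let $\delta\to0$. Since $k_S$ is bounded, we obtain
\begin{equation}\label{loop}
L\Gamma_0(\theta_m)\cdots L\Gamma_0(\theta_1)\in\mathfrak A\qquad\text{for all }L\in\cL.
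\end{equation}

If $n=2$, every nonzero $L\in\cL$ is a multiple of a rotation of $\M$. For a triangle, \eqref{loop} is therefore a nonzero multiple of a reflection. Rotating the triangle gives all reflections of $\M$, and these generate $\operatorname{End}\M$.

If $n=3$, take $m=2$ and $\theta_1=-\theta_2=\theta$, a unit vector. For $r>3$ let $L$ be the identity. For $r\le3$ let $L$ correspond to $Wb=\theta\times b$; this $L$ is skew, commutes with $\Gamma_0(\theta)$, and has kernel $\R E_\theta$. In both cases $(L\Gamma_0(\theta))^2$ is symmetric and has $\R E_\theta$ as one of its eigenspaces. Hence the orthogonal projection onto $\R E_\theta$ belongs to $\mathfrak A$. For $\theta$ in a small spherical cap, the matrices $E_\theta$ span $\M$ and no two of them are orthogonal. So the products of two such projections span $\operatorname{End}\M$.

Thus $\mathfrak A=\operatorname{End}\M$ in both dimensions.

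\emph{Step 2: independence of $x$.} If $(L_j)$ is a basis of $\cL$, then $\sum_jL_j^*L_j$ is invertible. By Step~1 and Lemma~\ref{l:relay}(ii), multiplication by $\Gamma_S(x,y)$ therefore maps $\cC(y)$ into $\cC(x)$. So does multiplication by
\[
\Gamma_0(x-y)^{-1}\Gamma_S(x,y)=\mathrm{Id}+O(|x-y|^{n+2}).
\]
Divide the segment from $y$ to $x$ into $m$ equal parts and compose the corresponding maps. The product is $\mathrm{Id}+O(m^{-n-1})$, uniformly in $S$. Hence $\cC(y)\subset\cC(x)$, and $\cC:=\cC(x)$ does not depend on $x$.

\emph{Step 3: multiplication.} For $x\ne y$ in $\omega$, the space $\cC$ is now invariant under $k_S(x,y)=\Gamma_S(x,y)-\Gamma_0(x-y)$. Composing on both sides with matrix units, we see that it is invariant under multiplication by each scalar entry of $k_S(x,y)$. These entries are continuous functions on $\cO$, and by Lemma~\ref{l:sep} they separate its points. By the Stone--Weierstrass theorem, $\cC$ is invariant under multiplication by $C(\cO)$. Since it contains the constants, it is the whole space.
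\end{proof}

\subsection{Proof of Proposition \ref{p:key}}

By Lemmas~\ref{l:relay}(i) and \ref{l:all}, $\cE$ contains all maps
\[
S\mapsto\gamma(S)\,P_SY_{L,a}\sigma^y_SE,\qquad\gamma\in C(\cO),\quad E\in\M,
\]
with $y,L,a$ as in Lemma~\ref{l:relay}(i). By a partition of unity on $\cO$, it suffices to show for each fixed $S$ that $P_Sg_S$ lies in the closed span of the fields $P_SY_{L,a}\sigma_S^yE$.

Let $w\in H_S$ be orthogonal to these fields. By \eqref{vertex},
\begin{equation}\label{orth}
(L\D z):\D w+b_w\cdot z=0\quad\text{in }\omega\setminus\{y\},\qquad\text{for }z=\sigma^y_SE,
\end{equation}
in the sense of distributions.

Fix $x\in\omega$. We claim that the pairs $(z(x),\D z(x))$, with $z=\sigma_S^yE$ and $y\ne x$, span $\R^n\times\M$. If $(b,E')$ is orthogonal to all of them, the choice $y=x-\delta\theta$ gives
\[
\delta^{-n-2}E':\Gamma_0(\theta)E+\delta^{-n-1}E:\nabla^2(b\cdot\nabla\Phi)(\theta)=O(1)\qquad\text{as }\delta\to0.
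\]
As $\Gamma_0(\theta)$ is invertible, $E'=0$. Then $\nabla^2(b\cdot\nabla\Phi)=0$ away from the origin, so $b=0$. This proves the claim.

Consequently, near $x$ each constant pair $(0,E)$ is a finite combination of pairs $(z,\D z)$ with smooth coefficients. From \eqref{orth} we get $(LE):\D w=0$ near $x$ for all $L\in\cL$ and $E\in\M$. Since $\dv w=0$, it follows that $\D w=0$ in $\omega$. Thus $w$ is a rigid motion in $\omega$, and $\langle P_Sg_S,w\rangle=\langle g_S,w\rangle=0$. \qed

\section{Stability of planar flows}\label{s:stab}

In this section $n=2$. Let $v$ be a solution with force $f$, and let $U\in\mathcal X_S$ satisfy $\cN U-f=R_1+R_2$. Put $w=v-U$ and $\cR=\frac12\|w\|_2^2$. Test the difference of the equations with $w$, and use \eqref{mono} and the Ladyzhenskaya--Korn inequality $\|w\|_4^2\le C\|w\|_2\|\D w\|_2$. This gives
\begin{equation}\label{stab}
\cR'+c\|\D w\|_r^r\le C\|\nabla U\|_2^2\,\cR+\|P_SR_1\|_2(1+\cR)+C\|R_2\|_{V_S^*}^{r'},
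\end{equation}
with constants independent of $S$. The same holds on subintervals.

\begin{lemma}\label{l:cont}
Let $u\in\cH$, and let $S\mapsto f_S\in L^2((0,T)\times B)$ be continuous. Let $v_S$ be the weak solution with initial velocity $u_S$ and force $f_S$. Then $S\mapsto v_S$ is continuous into $C([0,T];L^2(B))\cap L^r(0,T;W^{1,r}(B))$.
\end{lemma}

\begin{proof}
Fix $S$. Polynomials in $t$ with coefficients in $\cD_S$ are dense in $\mathcal X_S$, and $\cN:\mathcal X_S\to L^{r'}(0,T;V_S^*)$ is continuous. Choose such a polynomial $U$ close to $v_S$. Then $R_2:=\cN U-f_S$ is a square integrable function which is small in $L^{r'}(0,T;V_S^*)$.

If $S_k\to S$, then $U\in\mathcal X_{S_k}$ for large $k$. By \eqref{mosco}, weak limits of elements of the unit balls of $L^r(0,T;V_{S_k})$ lie in the unit ball of $L^r(0,T;V_S)$. Hence
\[
\limsup_k\|R_2\|_{L^{r'}(0,T;V^*_{S_k})}\le\|R_2\|_{L^{r'}(0,T;V_S^*)}.
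\]
Now \eqref{stab} in $\Omega_{S_k}$, with $R_1=f_S-f_{S_k}$, shows that $v_{S_k}$ is close to $U$ for large $k$.
\end{proof}

In particular, $v\in C([0,T];\cH)$, the functions $|v_S|^2+|\D v_S|^r$ are equi-integrable, and the drag is continuous on $\cO$.

\section{Proofs of the main results}\label{s:proofs}

We use the following observation twice. Suppose that $\ell_S$ is a linear map from the balanced forces \emph{onto} $\R^n$ for each $S$, and that $S\mapsto\ell_S(g)$ is continuous for each $g$. Then every element of $C(\cO;\R^n)$ is a uniform limit of maps $S\mapsto\ell_S(g_S)$ with $g$ continuous and balanced. To see this, match the value exactly at each $S$ and use a partition of unity.

\subsection{Proof of Theorem \ref{th:main}}

Define $\ell_S(g)\cdot d:=\langle P_Sg,\xi_d\rangle$. If $\ell_S$ were not onto, there would be $d\ne0$ such that $P_S\xi_d$ is a rigid motion in $\omega$. The field $\Pi_S\xi_d=\xi_d-P_S\xi_d$ would then be rigid and irrotational in $\omega$. Being harmonic, it would equal a constant $b$ in all of $\Omega_S$. This field is solenoidal in $\R^n$, equals $d$ in $S$, and vanishes outside $B$. Hence $b\cdot\mathbf n=0$ on $\partial B$ and $(b-d)\cdot\mathbf n=0$ on $\partial S$. The divergence theorem gives $b=0$ and $d=b$, a contradiction.

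Let $\bar v$ be the solution without control. By Lemma~\ref{l:cont} if $n=2$, and because $\bar v=0$ if $n=3$, we have $\bar v\in C([0,T];\cH)$ and $\J(\cdot\,;f_0)$ is continuous. Choose a continuous balanced family $g$ with
\[
|\J(S;f_0)+\ell_S(g_S)-F(S)|\le\eps/2\qquad\text{on }\cO.
\]
By Proposition~\ref{p:key}, for every $\delta\in(0,\eps)$ there is a manoeuvre from $\bar v(T)$ to $\bar v(T)+Pg$ with tolerance $\delta$. Let $\tau\le\delta$ be its duration, and let $f$ be its force shifted to $(T-\tau,T)$.

Every weak solution with force $f_0+f$ satisfies $v=\bar v$ and $e=0$ on $[0,T-\tau]$. This follows from uniqueness if $n=2$ and from \eqref{energy} if $n=3$. As $\delta\to0$, inequality \eqref{man} gives
\[
\|v(T)-\bar v_S(T)-P_Sg_S\|_2\to0,\qquad\int_{T-\tau}^T\int_{\Omega_S\setminus\omega}\big(|v|^2+|\D v|^r\big)\to0,
\]
uniformly in $S$ and in the choice of the solution. The same integral for $\bar v$ also tends to zero uniformly. Since $\xi_d$ vanishes in $\omega$, formula \eqref{J} yields $\J(S;f_0+f)\to\J(S;f_0)+\ell_S(g_S)$ uniformly. \qed

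\subsection{Proof of Theorem \ref{th:early}}

For $u\in H_S$, let $\hat v$ be the unforced solution with initial velocity $u$. Let $U$ solve the linear Stokes system $\partial_tU-\nu(0)\dv\D U+\nabla\pi=0$ in $\Omega_S$, with the no-slip condition and $U(0)=u$. Put
\begin{align*}
I_S(u)\cdot d&:=\langle\hat v(T),\xi_d\rangle+\int_0^T\!\!\int(\tS(\D\hat v)-\hat v\otimes\hat v):\nabla\xi_d,\\
I^0_S(u)\cdot d&:=\langle U(T),\xi_d\rangle+\nu(0)\int_0^T\!\!\int\D U:\nabla\xi_d.
\end{align*}
If $S_k\to S$, $H_{S_k}\ni u_k\to u$ in $L^2$, and $\eta_k\searrow0$, then
\begin{equation}\label{lin}
\eta_k^{-1}I_{S_k}(\eta_ku_k)\to I_S^0(u),\qquad I^0_{S_k}(u_k)\to I^0_S(u).
\end{equation}
Indeed, let $\hat v_k$ start from $\eta_ku_k$. The energy equality gives
\[
\sup_t\|\hat v_k\|_2^2+\int_0^T\!\!\int\big(|\D\hat v_k|^2+|\D\hat v_k|^r\big)\le C\eta_k^2.
\]
Since $|\tS(A)-\nu(0)A|\le C(|A|^2+|A|^r)$, all nonlinear terms are $O(\eta_k^2)$ in $L^1$. By \eqref{mosco} and uniqueness for the Stokes system, $\hat v_k/\eta_k\rightharpoonup U$ in $L^2(0,T;W^{1,2})$ and $\hat v_k(T)/\eta_k\rightharpoonup U(T)$ in $L^2$. This proves the first limit in \eqref{lin}. The second is proved in the same way.

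Next we show that $\ell_S(g):=I^0_S(P_Sg)$ maps the balanced forces onto $\R^2$. We use the adjoint problem of \cite{SS} at the state of rest. For $t<T$ let $w=\xi_d+\tilde w$ solve
\[
-\partial_tw-\nu(0)\dv\D w+\nabla\pi=0,\qquad\dv w=0\qquad\text{in }\Omega_S,
\]
with $\tilde w=0$ on $\partial\Omega_S$ and $\tilde w(T)=-P_S\xi_d$. Since $\frac{d}{dt}\langle U,\tilde w\rangle=\nu(0)\int\D U:\nabla\xi_d$, we have
\[
\ell_S(g)\cdot d=-\langle P_Sg,\tilde w(0)\rangle=-\int_\omega g\cdot w(0).
\]
By the smoothing property of the Stokes semigroup, $\tilde w(0)\in W^{1,2}_0(\Omega_S)$. The vorticity of $w$ solves the backward heat equation for all $t<T$, so it is analytic in $x$. As $\Delta w=\nabla^\perp\operatorname{curl}w$, the field $w(0)$ is analytic in $\Omega_S$. If $\ell_S(g)\cdot d=0$ for all balanced $g$, then $w(0)$ is rigid in $\omega$, hence in $\Omega_S$. It vanishes on $\partial B$, so it is zero. Its trace on $\partial S$ then gives $d=0$.

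We may therefore choose a continuous balanced family $g$ with $|\ell_S(g_S)-F(S)|\le\eps/3$ on $\cO$. By \eqref{lin} and compactness, for all small $\eta$,
\[
|\eta^{-1}I_S(\eta P_Sg_S)-F(S)|\le2\eps/3\qquad\text{on }\cO.
\]
Fix such an $\eta$. On $[0,\tau]$ perform a manoeuvre from $0$ to $\eta Pg$ with tolerance $\delta<\eps$, and apply no force afterwards. Let $\delta\to0$. By \eqref{man}, the interval $(0,\tau)$ contributes $o(1)$ to the integral in \eqref{J}, and $v(\tau)\to\eta P_Sg_S$, uniformly in $S$. On $[\tau,T]$ we compare $v$ with $\hat v(\cdot-\tau)$ by \eqref{stab}, where $\hat v$ starts from $\eta P_Sg_S$. Together with Lemma~\ref{l:cont}, this gives $\J(S;f)\to I_S(\eta P_Sg_S)$ uniformly. \qed

\subsection{Proof of Corollary \ref{cor}}

We may assume that the $S_i$ are distinct, with mutual distances larger than $2\delta$. Put $a_1=0$ and $a_i=\delta/2$ for $i>1$. Apply Theorem~\ref{th:main} with $\eps\le\delta/5$ and
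\[
F(S)=\varphi(S)\,d,\qquad\varphi(S):=\min_i\big(\varrho(S,S_i)+a_i\big).
\]
The drag is continuous by Lemma~\ref{l:cont}, so it attains its minimum on each closed subset of $\cO$. A global minimizer satisfies $\varphi\le2\eps<\delta/2$, which gives (i). A minimizer on the closed ball of radius $\delta$ about $S_i$ satisfies $\varphi\le\delta/2+2\eps<\delta$. It therefore lies in the open ball, which gives (ii). For the last assertion use Theorem~\ref{th:early} instead. \qed

\subsection{Proof of Theorem \ref{th:imit}}

\emph{(b) implies (a).} By cutting off its stream function, extend a given rigid motion on $\omega$ to a solenoidal field $\phi\in C_c^\infty(B\setminus K)$. Use $\phi$ in \eqref{weak}. The Coriolis term vanishes and $\D\phi=0$ in $\omega$, so (b) allows us to pass to the limit. We get
\[
\int_0^t\langle f^k,\phi\rangle\to\int_0^t\langle h_S,\phi\rangle\qquad\text{for a.e.\ }t\text{ and all }S.
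\]
The left side does not depend on $S$. Since $h$ is continuous, (a) follows.

\emph{(a) implies (b).} Fix $S_0\in\cO$. The differences $h_S(t)-h_{S_0}(t)$ are balanced. By Lemma~\ref{l:kick} and Proposition~\ref{p:key}, $Ph\in C([0,T];\cE)$.

Let $\eta\in(0,1)$, and choose a piecewise affine $\psi:[0,T]\to\cD$ with $\|\psi(t)-Ph(t)\|\le\eta$ for all $t$. Put $t_j=jT/m$, $U(0)=v_0$, and
\[
U(t):=v(t)+\int_t^{t_j}\psi\qquad\text{for }t\in(t_{j-1},t_j].
\]
Thus $U(t_j)=v(t_j)$. On each of these intervals, $\cN U-f_0=(h-\psi)+R_2$ with
\[
R_2=\dv\big(U\otimes U-v\otimes v-\tS(\D U)+\tS(\D v)\big)+\tC(U-v).
\]
Since $U-v=O(1/m)$ in $W^{1,\infty}$, by \eqref{mono} we can fix $m$ so large that, for all $S$,
\[
\sup_t\|U-v\|_{W^{1,\infty}}\le\eta,\qquad\|R_2\|_{L^{r'}(0,T;V_S^*)}\le\eta.
\]

For each $j$ choose a manoeuvre from $v(t_{j-1})$ to $v(t_{j-1})+\int_{t_{j-1}}^{t_j}Ph$ with tolerance $\delta<\min(T,\eta)/m$. Perform it on $I_j=[t_{j-1},t_{j-1}+\tau_j]$, where $\tau_j$ is its duration. Let $f$ be the resulting control, which vanishes outside $I:=\bigcup_jI_j$. Let $\tilde v$ be the solution with force $f_0+f$, and put $\cR=\frac12\|\tilde v-U\|_2^2$.

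As $\delta\to0$, the target of the $j$-th manoeuvre is within $\eta T/m+o(1)$ of the right limit of $U$ at $t_{j-1}+\tau_j$, in the norm of $\cH$. So for small $\delta$, inequality \eqref{man} and the argument for \eqref{tri} give
\[
1+\cR(t_{j-1}+\tau_j+0)+c_0\int_{I_j}\!\int_{\Omega_S\setminus\omega}\big(|\tilde v|^2+|\D\tilde v|^r\big)\le e^{2\eta T/m}\big(1+\cR(t_{j-1})\big).
\]
Outside $I$ we use \eqref{stab} with $R_1=h-\psi$, for which $\|P_SR_1\|_2\le\eta$. We have $\cR(0)=0$, and the product of the $m$ factors above is $e^{2\eta T}$. Gronwall's inequality therefore yields
\[
\sup_{t\notin I}\cR+\int_{(0,T)\setminus I}\|\D(\tilde v-U)\|_r^r+\int_I\!\int_{\Omega_S\setminus\omega}\big(|\tilde v|^2+|\D\tilde v|^r\big)\le C\eta,
\]
with $C$ independent of $S,\eta,m,\delta$. By equi-integrability, also $\int_I\int(|v_S|^2+|\D v_S|^r)\le\eta$ for small $\delta$.

Let $f^k$ be the control obtained for $\eta=2^{-k}$. The corresponding sets $I$ do not contain $T$ and have measure at most $2^{-k}$. So almost every $t$ lies in only finitely many of them, and (b) follows. \qed

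\section{Conclusion}

For the time-dependent model \eqref{P}, forcing in one small ball makes drag and lift approximate any continuous functionals on a compact class of obstacles. In the plane, an optimal shape can therefore be placed arbitrarily near any member of the class. Any theorem which confines drag minimizers to a proper closed subclass must restrict the force by more than its smoothness and its distance from the obstacle.

The construction uses strong forces of short duration and gives no bound on their size. It needs a nonlinear term: the convective one for $r\le3$ and the viscous one for $r>3$. We do not know whether Theorem~\ref{th:main} holds for the linear Stokes system or for steady flows. The approximation is uniform and says nothing about the shape gradient at a given obstacle. Whether the functional and its shape gradient can be prescribed together remains open.

\end{document}
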